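# Sharper Approximations for Vertex Cover using Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Aamand, Chen, Gollapudi, Silwal and Wu (ICML 2025) approximate Vertex Cover within $2-\Omega\big(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\big)$ when every edge supplies, for both endpoints, a membership bit that is correct with probability $1/2+\varepsilon$. We improve the ratio to
$$2-\Omega\left(\sqrt{\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}}\right),$$
for weighted graphs and with a single bit per vertex. We also approximate the *excess* of the optimum over the linear programming bound within $O(\sqrt{\log(1/\varepsilon)})$. Our covers are therefore nearly optimal whenever that bound is nearly tight. Finally, we identify the setting in which the earlier rate cannot be improved. If the bits describe an arbitrary cover and their accuracies are only known to be at least $1/2+\varepsilon$, that rate is optimal under the Unique Games Conjecture.

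## 1 Introduction

A learning-augmented algorithm receives, along with its input, an unreliable description of a good solution. For NP-hard problems, even a description that is barely better than random can be enough to pass a hardness threshold. Cohen-Addad et al. (2024) showed this for MaxCut, and Aamand et al. (2025) did so for Vertex Cover and several other graph problems.

We build on the latter work. Its Vertex Cover algorithm decides each vertex of large degree by a majority vote of the incident edges. It then hands the rest of the graph to the bounded-degree algorithm of Halperin (2002). The final ratio is Halperin's ratio at degree about $1/\varepsilon^2$, and the bits of low-degree vertices are never read. This raises our first question.

> *Can predictions that are too weak to decide any single vertex give a better ratio?*

A worst-case ratio close to 2 says little about a particular instance. The natural measure of an instance's difficulty is the gap between its optimum and its linear programming (LP) bound.

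> *When this gap is small, do weak predictions give a nearly optimal cover?*

A majority vote needs only a lower bound on the accuracy of each bit, whereas the model specifies the accuracy exactly.

> *What is the best ratio when only a lower bound on the accuracy is known?*

**Our Contributions.** We answer the three questions in the following model.

**Definition 1.1 (Prediction Model).** Fix a vertex cover $\mathcal C$ of the input graph, called the reference cover. Put $x_i^*=1$ for $i\in\mathcal C$ and $x_i^*=-1$ otherwise. For each edge $e$ and each endpoint $i$ of $e$, the algorithm receives a bit $b_i(e)\in\{\pm1\}$. The bits are independent, and $b_i(e)=x_i^*$ with probability $1/2+\varepsilon$, where $\varepsilon$ is known.

Aamand et al. take $\mathcal C$ to be optimal. Our algorithms compete with any reference cover. They read one bit per vertex, so they also apply to the vertex predictions of Cohen-Addad et al. We write $L=\ln(1/\varepsilon)$ throughout.

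| Guarantee | Earlier bound | This paper | Reference |
|---|---|---|---|
| Weighted Vertex Cover | $2-\Omega(\frac{\log L}{L})$ | $2-\Omega\big(\sqrt{\frac{\log L}{L}}\big)$ | Theorem 4.1 |
| Excess over the LP bound | $O(\sqrt{\log n})$, without predictions | $O(\sqrt L)$ | Theorem 5.1 |
| Vertex Cover, accuracies at least $1/2+\varepsilon$ | $2-\Omega(\frac{\log L}{L})$, by voting | matching hardness | Theorem 6.1 |

*Table 1: Overview of the results.*

**Direction 1:** We raise the saving below 2 from $\log L/L$ to its square root. Pairwise independent bits suffice.

**Direction 2:** Let $\mathrm{LP}$ be the LP bound, and define $\delta$ by $w(\mathcal C)=(1+\delta)\mathrm{LP}$. We find a cover of expected weight $(1+O(\delta\sqrt L))\mathrm{LP}$. For $\delta$ below an absolute constant, our two algorithms together give
$$\mathbb E[w(S)]\le 2\,\Phi\big(O(\delta\sqrt L)\big)\cdot\mathrm{LP},$$
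where $\Phi$ is the standard normal distribution function.

**Direction 3:** When the accuracies may exceed $1/2+\varepsilon$ by unknown amounts, the best saving relative to the reference cover is $\Theta(\log L/L)$. Any algorithm with the guarantee of Direction 1 must therefore use more than a lower bound on the accuracies. This hardness result uses reference covers that are slightly larger than optimal. We do not prove a matching lower bound for Definition 1.1 with fixed $\varepsilon$.

Both algorithms follow one plan, in which the geometry of a semidefinite relaxation takes over the role of vertex degrees.

> 1. Write a relaxation for which the reference solution is feasible.
> 2. Before reading the bits, find the linear estimator with the least worst-case error over the relaxation.
> 3. If this error is small, apply the estimator to the bits and repair the result.
> 4. Otherwise, duality gives a feasible solution in which many vectors have only $O(1/\varepsilon^2)$ vectors nearby. Round it without predictions.

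**Organization.** Sections 2 and 3 give background. Sections 4, 5 and 6 treat the three directions in order. Each derives its theorems from lemmas that are proved in the appendices.

## 2 Preliminaries

Graphs have positive rational vertex weights $w$ and no isolated vertices. We assume $\varepsilon\le1/16$, since more accurate bits can be degraded by adding noise. By *$\varepsilon$-predictions* for $x^*\in\{\pm1\}^n$ we mean independent bits $b_1,\dots,b_n$ with $\mathbb E[b_i]=2\varepsilon x_i^*$. Reading one incident edge per vertex provides such bits. As is customary, we treat convex programs as solved exactly and Gaussians as sampled exactly.

**The LP bound.** Let $\mathrm{LP}$ be the minimum of $\sum_i w(i)\lambda_i$ over $\lambda\ge0$ with $\lambda_i+\lambda_j\ge1$ on every edge.

**Fact 2.1 (Nemhauser & Trotter, 1975).** An optimal $\lambda$ with values in $\{0,\frac12,1\}$ can be found in polynomial time. Let $V_0,V_{1/2},V_1$ be its level sets and let $W=w(V_{1/2})$. Then:

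1. All neighbors of $V_0$ lie in $V_1$, and $\mathrm{LP}=w(V_1)+W/2$.
2. The all-$\frac12$ vector is optimal for the LP of the *kernel* $G[V_{1/2}]$.
3. Every cover $\mathcal C$ has $w(\mathcal C\setminus V_{1/2})\ge w(V_1)$.

Item 3 holds because $\lambda$ stays feasible when reset to $\frac12$ on $(V_1\setminus\mathcal C)\cup(V_0\cap\mathcal C)$.

**Vector solutions.** A *vector solution* consists of unit vectors $v_0,\dots,v_n$ such that squared distances obey the triangle inequality on $\{\pm v_0,\dots,\pm v_n\}$. We identify it with its Gram matrix $X$. These matrices form a compact convex set. An assignment $x\in\{\pm1\}^n$ gives the solution $X(x)$ with $v_i=x_iv_0$.

The *literals* are $\pm1,\dots,\pm n$. We set $v_{-i}=-v_i$, and $z_{-i}=-z_i$ for $z\in\mathbb R^n$. For literals $a,c$, let
$$\mu_a=\langle v_0,v_a\rangle,\qquad d(a,c)=\tfrac18\|v_a-v_c\|^2+\tfrac14(\mu_a-\mu_c).$$
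This is the directed distance of Agarwal et al. (2005). It obeys the triangle inequality and satisfies $d(a,c)=d(-c,-a)$. It is nonnegative because
$$8d(a,c)=\|v_a-v_c\|^2+\|v_c-v_0\|^2-\|v_a-v_0\|^2.$$
In $X(x)$, it is the indicator of the event $x_a=1,\ x_c=-1$.

A literal $a$ is *$m$-hollow* if at most $m$ literals $c$ satisfy $\|v_a-v_c\|^2\le1/32$. If $a$ is $m$-hollow, then so is $-a$.

## 3 Related Work

**Vertex Cover.** Karakostas (2009) obtained the ratio $2-\Omega(1/\sqrt{\log n})$ from the structure theorem of Arora et al. (2009). Khot & Regev (2008) ruled out every constant below 2 under the Unique Games Conjecture. Recent preprints prove that conjecture and also give a direct NP-hardness proof (OpenAI, 2026a;b). The latter separates graphs with covers of size about $n/2$ from graphs that need about $n$ vertices. Hence, without predictions, it is also NP-hard to approximate the excess over the LP bound within any constant.

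**Predictions.** The closest result is that of Aamand et al. (2025). Vertex predictions were introduced by Cohen-Addad et al. (2024) and Ghoshal et al. (2025). Antoniadis et al. (2024) bound the ratio by the total weight of mispredicted vertices, which is useful when that weight is small.

**Covers above a lower bound.** The link to 2CNF Deletion is classical; see Chlebík & Chlebíková (2007), Mishra et al. (2011) and Lokshtanov et al. (2014). Agarwal et al. (2005) approximate 2CNF Deletion within $O(\sqrt{\log n})$. We use their relaxation and their idea of growing a region around a separated set.

**Techniques.** Manurangsi & Trevisan (2018), building on Lee (2005), observed that hollow solutions can be rounded with a loss of $O(\sqrt{\log m})$. They produce such solutions in exponential time by conditioning. We produce them through minimax linear estimation over a semidefinite relaxation, a method from statistics (Juditsky & Nemirovski, 2018).

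Our rounding tracks Gaussian maxima over growing neighborhoods, as in the exposition of the structure theorem by Barak & Steurer (2016). Lemma 5.3 is an instance of the fact that randomized response can simulate any equally private channel on one bit (Kairouz et al., 2015).

## 4 Vertex Cover

This section proves the improved ratio. Recall that $w(\mathcal C)=(1+\delta)\mathrm{LP}$.

**Theorem 4.1.** Algorithm 1 runs in polynomial time and returns a vertex cover $S$ with
$$\mathbb E[w(S)]\le\left(2-\Omega\left(\sqrt{\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}}\right)\right)w(\mathcal C).$$
Moreover, if $\delta\le2^{-14}$, then with $\gamma_1=e^{-5}/32$ and $C_1=2^{30}$,
$$\mathbb E[w(S)]\le\big(2-\gamma_1e^{-C_1\delta^2L}\big)\mathrm{LP}.\tag{1}$$

**Algorithm.** Taking all of $V_1\cup V_{1/2}$ costs at most $2\,\mathrm{LP}$. We improve on this by removing an independent set of the kernel.

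Identify $V_{1/2}$ with $[n]$ and put $p_i=w(i)/W$. For an integer $K\ge1$, let $\mathcal F_K$ be the set of vector solutions with
$$d(-i,j)=0\ \text{ for every kernel edge }ij,\qquad \sum_ip_i\mu_i\le\frac{2^{-13}}K.$$
For $X\in\mathcal F_K$, define $N=\{i:\mu_i<0\}$ and $Z=\{i:\mu_i>\frac1{128K}\}$.

> **Algorithm 1**
>
> 1. Compute the partition of Fact 2.1. If $W=0$, return $V_1$. Set $m=8/\varepsilon^2$.
> 2. For each $K=1,\dots,\lceil\sqrt{\ln m}\rceil$ with $\mathcal F_K\ne\emptyset$, apply Lemma 4.2 to $\mathcal F_K$ and $p$.
>    - In case (i), let $\hat I=\{i:\hat x_i=-1\}$. Remove from $\hat I$ a 2-approximate weighted cover of $G[\hat I]$, and record what remains.
>    - In case (ii), record $N$. Also record an independent set of $G[U\setminus Z]$ sampled by Lemma 4.3.
> 3. Let $I$ be the heaviest recorded set, or $\emptyset$ if there is none. Return $S=V_1\cup(V_{1/2}\setminus I)$.

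**Analysis.** We need three lemmas, proved in Appendix B.

**Lemma 4.2 (Estimator or Hollow Solution).** Let $p$ be a probability vector on $[n]$. Let $\mathcal F$ be a nonempty set of vector solutions defined by polynomially many linear constraints. In polynomial time, and without reading any predictions, we can find one of the following.

- (i) A matrix $A$ with this property: if $X(x^*)\in\mathcal F$ and $b$ is a vector of $\varepsilon$-predictions for $x^*$, then $\hat x=\operatorname{sign}(Ab)$ satisfies $\mathbb E[p(\{i:\hat x_i\ne x_i^*\})]\le1/4$.
- (ii) A solution $X\in\mathcal F$ and a set $U\subseteq[n]$ with $p(U)\ge1/16$ whose members are $(8/\varepsilon^2)$-hollow.

**Lemma 4.3 (Rounding Hollow Solutions).** Fix a vector solution and an integer $K\ge1$. Let $H$ be a graph on a set of $m$-hollow literals, and suppose that $\|v_a+v_c\|^2\le\frac1{32K}$ for every edge $ac$. In time polynomial in $n$ and $K$, we can sample an independent set of $H$ that contains each vertex with probability at least $e^{-4}m^{-1/(4K^2)}$.

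**Lemma 4.4 (Biased Vertices).** For every $X\in\mathcal F_K$, the set $N$ is independent and $p(Z)\le p(N)+1/64$. Every kernel edge $ij$ that avoids $Z$ has $\|v_i+v_j\|^2\le\frac1{32K}$.

Informally, a vertex with many nearby vectors can be estimated by averaging their bits. So if no estimator works, some feasible solution has many vertices without such a cluster.

*Proof of Theorem 4.1.* Every recorded set is independent, so $S$ is a cover. Fact 2.1 gives
$$2\,\mathrm{LP}-w(S)=w(V_1)+w(I).\tag{2}$$

We first prove (1). If $W<\mathrm{LP}$, then $w(V_1)>\mathrm{LP}/2$ and (2) suffices. Assume $W\ge\mathrm{LP}$. Then
$$w(\mathcal C\cap V_{1/2})\le w(\mathcal C)-w(V_1)=W/2+\delta\,\mathrm{LP}\le(1/2+\delta)W,$$
so $\sum_ip_ix_i^*\le2\delta$. Consider the iteration with
$$K=\min\big\{\lfloor2^{-14}/\delta\rfloor,\ \lceil\sqrt{\ln m}\rceil\big\},$$
where the first term is infinite if $\delta=0$. The restriction of $x^*$ to the kernel gives a point of $\mathcal F_K$.

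In case (i), the set $\hat I\cap\mathcal C$ covers $G[\hat I]$. The recorded set therefore has mass at least
$$p(\hat I)-2p(\hat I\cap\mathcal C)=p(V_{1/2}\setminus\mathcal C)-p(\{i:\hat x_i\ne x_i^*\}).$$
The expectation of this quantity is at least $1/4-\delta\ge1/8$.

In case (ii), Lemma 4.4 shows that either $p(N)\ge1/64$ or $p(U\setminus Z)\ge1/32$. It also shows that Lemma 4.3 applies to $G[U\setminus Z]$. Thus in all cases
$$\mathbb E[p(I)]\ge\tfrac1{32}e^{-4}m^{-1/(4K^2)}.$$
If $K=\lceil\sqrt{\ln m}\rceil$, the last factor is at least $e^{-1/4}$. Otherwise $K\ge2^{-15}/\delta$, and since $\ln m\le3L$, that factor is at least $e^{-C_1\delta^2L}$. Together with (2) and $W\ge\mathrm{LP}$, this proves (1).

Now let $\delta_1=2^{-16}\sqrt{\ln L/L}$. If $\delta\ge\delta_1$, then
$$w(S)\le2\,\mathrm{LP}\le\frac{2w(\mathcal C)}{1+\delta_1}\le(2-\delta_1)w(\mathcal C).$$
If $\delta<\delta_1$, then (1) bounds the ratio by $2-\gamma_1L^{-1/4}$. Since $L^{-1/4}\ge\sqrt{\ln L/L}$, the theorem follows. ∎

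## 5 Vertex Cover above the LP Bound

We next bound the cost of the cover in terms of the excess $w(\mathcal C)-\mathrm{LP}$.

**Theorem 5.1.** Given $\varepsilon$-predictions, we can find in polynomial time a vertex cover $S$ with
$$\mathbb E[w(S)]-\mathrm{LP}\le O\big(\sqrt{\log(1/\varepsilon)}\big)\cdot\big(w(\mathcal C)-\mathrm{LP}\big).$$

We prove a statement about all weighted 2CNF formulas. Write each clause as an implication $a\to c$ of weight $\omega_{ac}$, and define
$$f(z)=\tfrac12\sum_{a\to c}\omega_{ac}(z_a-z_c)_+\qquad\text{for }z\in[-1,1]^n.$$
For an assignment $x$, the value $f(x)$ is the weight of the violated clauses.

**Theorem 5.2.** Given $\varepsilon$-predictions for an assignment $x^*$, Algorithm 2 finds in polynomial time an assignment $x$ with $\mathbb E[f(x)]\le O(\sqrt L)\,f(x^*)$.

**Algorithm.** We repeatedly repair a current assignment, concentrating on the clauses it violates. Those clauses depend on the bits already read, so every round needs fresh bits.

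Dividing the advantage $\varepsilon$ equally among the rounds would make the ratio depend on the input size. We instead give very weak bits to the early rounds. The extra cost of these rounds is reduced geometrically by the later ones.

Scale the weights to integers, let $M$ be their sum, and set $\gamma=e^{-5}/16$.

> **Algorithm 2**
>
> 1. If the formula is satisfiable, return a satisfying assignment.
> 2. Set $T=\lceil\gamma^{-1}\ln M\rceil$. Use Lemma 5.3 to obtain $b^{(1)},\dots,b^{(T)}$ with $\varepsilon_t=\varepsilon/(2t^2)$.
> 3. For each power of two $B\in[1,2M]$, start from a fixed assignment $x^{(T)}$. For $t=T,\dots,1$:
>    - Define a distribution $p$ on variables as follows. Choose a clause violated by $x^{(t)}$ in proportion to its weight, and take the variable of one of its two literals uniformly.
>    - Compute $z$ from $p$, $B$ and $b^{(t)}$ by Lemma 5.4. Abandon this $B$ if the relaxation is infeasible.
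>    - Draw $\theta$ uniformly from $(0,1)$. Set $x_i^{(t-1)}=\operatorname{sign}(z_i)$ if $|z_i|>\theta$, and $x_i^{(t-1)}=x_i^{(t)}$ otherwise.
> 4. Return the best of the assignments $x^{(0)}$.

**Analysis.** The following lemmas are proved in Appendix C.

**Lemma 5.3 (Splitting Predictions).** Suppose $\sum_{t=1}^T\varepsilon_t\le\varepsilon$. From $\varepsilon$-predictions for $x^*$, we can efficiently generate independent vectors $b^{(1)},\dots,b^{(T)}$ such that $b^{(t)}$ consists of $\varepsilon_t$-predictions for $x^*$.

**Lemma 5.4 (Partial Assignment).** Fix a probability vector $p$ and a number $B\ge f(x^*)$. From $\varepsilon$-predictions for $x^*$, we can compute in polynomial time a vector $z\in[-1,1]^n$ with
$$f(z)\le C_2\sqrt{\ln(1/\varepsilon)}\,B\qquad\text{and}\qquad\mathbb E\Big[\sum_ip_i|z_i|\Big]\ge\gamma,$$
where $C_2$ is an absolute constant.

**Lemma 5.5 (One Repair).** In every round,
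$$\mathbb E_\theta[f(x^{(t-1)})]\le2f(z)+\Big(1-\sum_ip_i|z_i|\Big)f(x^{(t)}).$$

*Proof of Theorem 5.2.* We may assume that the clauses of positive weight are unsatisfiable, so $f(x^*)\ge1$. Consider a budget with $f(x^*)\le B\le2f(x^*)$.

The assignment $x^{(t)}$ is independent of $b^{(t)}$, so Lemma 5.4 applies after conditioning on $x^{(t)}$. With Lemma 5.5, it gives
$$\mathbb E[f(x^{(t-1)})]\le(1-\gamma)\,\mathbb E[f(x^{(t)})]+2C_2B\sqrt{L+\ln(2t^2)}.$$
Unrolling the recurrence,
$$\mathbb E[f(x^{(0)})]\le(1-\gamma)^TM+2C_2B\sum_{t\ge1}(1-\gamma)^{t-1}\Big(\sqrt L+\sqrt{\ln(2t^2)}\Big).$$
The first term is at most 1. The sum is $O(\sqrt L)$, because $\gamma$ is an absolute constant. ∎

*Proof of Theorem 5.1.* Let $y\ge0$ be an optimal dual LP solution. Thus $\sum_ey_e=\mathrm{LP}$, and each slack $s_i=w(i)-\sum_{e\ni i}y_e$ is nonnegative. Create the following clauses:

- for each edge $ij$ with $i<j$, the clause $i\to-j$ of weight $y_{ij}$ and the clause $-i\to j$ of weight $w(i)$;
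- for each vertex $i$, the clause $i\to-i$ of weight $s_i$.

For any assignment $x$, the set $S_x=\{i:x_i=1\}$ satisfies
$$w(S_x)-\mathrm{LP}=\sum_ey_e\big(|S_x\cap e|-1\big)+\sum_{i\in S_x}s_i.$$
If $S_x$ is a cover, the right side equals $f(x)$. In particular, $f(x^*)=w(\mathcal C)-\mathrm{LP}$.

For general $x$, the right side is at most the violated weight of the clauses $i\to-j$ and $i\to-i$. Add to $S_x$ the lower-numbered endpoint of each uncovered edge. The violated clauses $-i\to j$ pay for these additions, so the resulting cover has weight at most $\mathrm{LP}+f(x)$. Now apply Theorem 5.2. ∎

**Corollary 5.6.** There is an absolute constant $C$ such that, for $\delta\le2^{-14}$, the lighter of the covers from Theorems 4.1 and 5.1 has expected weight at most $2\Phi(C\delta\sqrt L)\,\mathrm{LP}$.

*Proof.* Let $s=\delta\sqrt L$. Theorem 5.1 gives the bound $(1+C_3s)\mathrm{LP}$ for some constant $C_3$. Put $s_0=1/(2C_3)$, and choose $C$ so that $2\Phi(Cs_0)\ge3/2$ and $C^2/2\ge C_1+s_0^{-2}\ln(1/\gamma_1)$.

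For $s\le s_0$, concavity gives $2\Phi(Cs)\ge1+C_3s$. For $s\ge s_0$, we have $2-2\Phi(Cs)\le e^{-C^2s^2/2}\le\gamma_1e^{-C_1s^2}$, and (1) applies. ∎

*Remark.* Our algorithms remain polynomial when $\varepsilon$ depends on $n$. At $\varepsilon=n^{-2}$, the $n$ bits are within total variation distance $1/n$ of fair coins. A factor $o(\sqrt L)$ in Theorem 5.2, in time polynomial in the input size and $1/\varepsilon$, would therefore improve on Agarwal et al. (2005) without predictions. At the same $\varepsilon$, the saving in Theorem 4.1 has the order of the semidefinite integrality gap $2-O(\sqrt{\log\log n/\log n})$ of Hatami et al. (2008).

## 6 Uncalibrated Predictions

Call the bits of Definition 1.1 *uncalibrated* if they are independent and each is correct with its own unknown probability, which is at least $1/2+\varepsilon$. Graphs in this section are unweighted. An algorithm has *ratio* $\alpha$ if it returns a cover with $\mathbb E|S|\le\alpha|\mathcal C|$ for every graph, every reference cover $\mathcal C$ and all such probabilities.

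**Theorem 6.1.** For uncalibrated edge predictions, the following hold, where $o(1)$ refers to $\varepsilon\to0$.

1. A polynomial-time algorithm has ratio $2-(1-o(1))\frac{\ln L}L$.
2. Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For each sufficiently small fixed $\varepsilon$, every polynomial-time algorithm has ratio at least $2-(2+o(1))\frac{\ln L}L$.

We use two known results for graphs of maximum degree $\Delta$. Halperin (2002) achieves the ratio $\alpha_\Delta=2-(2-o(1))\frac{\ln\ln\Delta}{\ln\Delta}$ in polynomial time. Austrin et al. (2011) show that, for every sufficiently large fixed $\Delta$, a ratio of $2-(2+o(1))\frac{\ln\ln\Delta}{\ln\Delta}$ is Unique Games-hard under randomized reductions.

**Algorithm.** Part 1 is the voting method of Aamand et al. (2025), run on the kernel so that $\mathcal C$ need not be minimal. Let $\Delta=100L/\varepsilon^2$. Each kernel vertex of degree at least $\Delta$ puts itself in a set $S_0$ if most of its bits are $+1$. Otherwise it puts its neighbors in $S_0$. Return $V_1\cup S_0$ together with Halperin's cover of the remaining edges.

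**Analysis.** For Part 2 we show that uncalibrated predictions can be forged on graphs of low degree. The proof is in Appendix D.

**Lemma 6.2 (Forging Predictions).** Fix $\varepsilon$ and $\Delta$. Given only an $n$-vertex graph of maximum degree at most $\Delta$, we can efficiently sample bits $b_i(e)$ with the following property. For every cover $\mathcal C_0$, their law is a mixture of uncalibrated prediction laws for covers $\mathcal C\supseteq\mathcal C_0$, and under this mixture $\mathbb E|\mathcal C|\le|\mathcal C_0|+8\varepsilon\Delta n$.

*Proof of Theorem 6.1.* For Part 1, a correct vote adds only vertices of $\mathcal C$. A vertex of degree $k\ge\Delta$ votes incorrectly with probability at most $e^{-2\varepsilon^2k}$, by Hoeffding's inequality, and then adds at most $k$ vertices. Since $ke^{-2\varepsilon^2k}\le\varepsilon$ for $k\ge\Delta$, Fact 2.1 gives
$$\mathbb E|S_0\setminus\mathcal C|\le\varepsilon|V_{1/2}|\le2\varepsilon|\mathcal C|.$$
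The remaining edges have maximum degree below $\Delta$ and are covered by $(\mathcal C\cap V_{1/2})\setminus S_0$. Also $|V_1|\le|\mathcal C\setminus V_{1/2}|$. The ratio is therefore at most $\alpha_\Delta+2\varepsilon$, and $\ln\Delta=(2+o(1))L$.

For Part 2, suppose that an algorithm has ratio $\alpha\le2$, and now set $\Delta=\lfloor1/(\varepsilon L)\rfloor$. Given a graph of maximum degree at most $\Delta$, run the algorithm on its kernel with the forged bits, and add $V_1$.

Let $\mathcal C_0$ be an optimal cover of the kernel. The kernel has at most $2|\mathcal C_0|$ vertices. By Lemma 6.2 and Fact 2.1, the output has expected size at most $\alpha(1+16/L)$ times the optimum. By Markov's inequality, the best of $O(L)$ runs is within a further factor $1+1/L$ with probability at least $2/3$.

We have obtained the ratio $\alpha+O(1/L)$ without predictions. Since $\ln\Delta=(1-o(1))L$, the theorem of Austrin et al. gives the claim. ∎

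## References

- Aamand, A., Chen, J. Y., Gollapudi, S., Silwal, S., and Wu, H. Improved approximations for hard graph problems using predictions. *ICML*, 2025.
- Agarwal, A., Charikar, M., Makarychev, K., and Makarychev, Y. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. *STOC*, 2005.
- Antoniadis, A., Eliáš, M., Polak, A., and Venzin, M. Approximation algorithms for combinatorial optimization with predictions. arXiv:2411.16600, 2024.
- Arora, S., Rao, S., and Vazirani, U. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 2009.
- Austrin, P., Khot, S., and Safra, M. Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory of Computing*, 2011.
- Barak, B. and Steurer, D. *Proofs, beliefs, and algorithms through the lens of sum-of-squares*. Lecture notes, 2016.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
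- Chlebík, M. and Chlebíková, J. Minimum 2SAT-DELETION: Inapproximability results and relations to minimum vertex cover. *Discrete Appl. Math.*, 2007.
- Cohen-Addad, V., d'Orsi, T., Gupta, A., Lee, E., and Panigrahi, D. Learning-augmented approximation algorithms for maximum cut and related problems. *NeurIPS*, 2024.
- Ghoshal, S., Makarychev, K., and Makarychev, Y. Constraint satisfaction problems with advice. *SODA*, 2025.
- Halperin, E. Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. *SIAM J. Comput.*, 2002.
- Hatami, H., Magen, A., and Markakis, E. Integrality gaps of semidefinite programs for vertex cover and relations to $\ell_1$ embeddability of negative type metrics. *SIAM J. Discrete Math.*, 2008.
- Juditsky, A. and Nemirovski, A. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*, 2018.
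- Kairouz, P., Oh, S., and Viswanath, P. The composition theorem for differential privacy. *ICML*, 2015.
- Karakostas, G. A better approximation ratio for the vertex cover problem. *ACM Trans. Algorithms*, 2009.
- Khot, S. and Regev, O. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.*, 2008.
- Lee, J. R. On distance scales, embeddings, and efficient relaxations of the cut cone. *SODA*, 2005.
- Lokshtanov, D., Narayanaswamy, N. S., Raman, V., Ramanujan, M. S., and Saurabh, S. Faster parameterized algorithms using linear programming. *ACM Trans. Algorithms*, 2014.
- Manurangsi, P. and Trevisan, L. Mildly exponential time approximation algorithms for vertex cover, uniform sparsest cut and related problems. arXiv:1807.09898, 2018.
- Mishra, S., Raman, V., Saurabh, S., Sikdar, S., and Subramanian, C. R. The complexity of König subgraph problems and above-guarantee vertex cover. *Algorithmica*, 2011.
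- Nemhauser, G. L. and Trotter, L. E. Vertex packings: Structural properties and algorithms. *Math. Programming*, 1975.
- OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026a.
- OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math, 2026b.

## A Probability Facts

Let $g$ be a standard Gaussian vector. Both facts below appear in Boucheron et al. (2013).

**Fact A.1.** If $u_1,\dots,u_k$ have norm at most $\sigma$, then $\mathbb E[\max_j\langle g,u_j\rangle]\le\sigma\sqrt{2\ln k}$.

**Fact A.2.** If $F$ is $\sigma$-Lipschitz and $\tau\ge0$, then $\Pr[F(g)\le\mathbb E F(g)-\tau]\le e^{-\tau^2/(2\sigma^2)}$.

## B Proofs from Section 4

*Proof of Lemma 4.2.* For $A\in[-1,1]^{n\times n}$ and $X\in\mathcal F$, define
$$R_i(A,X)=\Big\|v_i-\sum_jA_{ij}v_j\Big\|^2+\frac1{4\varepsilon^2}\sum_jA_{ij}^2,\qquad r_i(X)=\min_AR_i(A,X).$$
Taking $A=0$ shows that $r_i(X)\le1$. The function $R_i$ is convex in $A$, is affine in $X$, and depends only on row $i$ of $A$. The minimax theorem gives
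$$\min_A\max_{X\in\mathcal F}\sum_ip_iR_i(A,X)=\max_{X\in\mathcal F}\sum_ip_ir_i(X).$$

Both sides are convex optimization problems that the ellipsoid method can solve. On the left, values and subgradients come from a semidefinite program. On the right, values and supergradients come from a convex quadratic program. Additive accuracy $1/16$ is enough to reach one of the following two cases.

*Case 1: we find $A$ with $\sum_ip_iR_i(A,X)\le1/4$ for all $X\in\mathcal F$.* The variables $b_j/(2\varepsilon)$ are uncorrelated, with means $x_j^*$ and variances at most $1/(4\varepsilon^2)$. Hence
$$\mathbb E\Big[\Big(\frac{(Ab)_i}{2\varepsilon}-x_i^*\Big)^2\Big]\le R_i(A,X(x^*)).$$
Whenever $\hat x_i\ne x_i^*$, the square is at least 1, however $\operatorname{sign}(0)\in\{\pm1\}$ is chosen. Averaging over $p$ proves (i).

*Case 2: we find $X\in\mathcal F$ with $\sum_ip_ir_i(X)\ge1/8$.* Let $U=\{i:r_i(X)\ge1/16\}$. Since $r_i\le1$, we have $p(U)\ge1/16$.

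Fix $i\in U$, and let $J$ be the set of literals $c$ with $\|v_i-v_c\|^2\le1/32$. No two literals in $J$ are opposite. The average of their vectors is thus represented by a row with $|J|$ nonzero entries, each equal to $\pm1/|J|$. By convexity of the squared norm,
$$\frac1{16}\le r_i(X)\le\frac1{32}+\frac1{4\varepsilon^2|J|}.$$
So $|J|\le8/\varepsilon^2$, which proves (ii). ∎

*Proof of Lemma 4.3.* For a vertex $a$ of $H$ and $0\le k\le K$, let
$$\Gamma_k(a)=\{(-1)^\ell v_c:\ H\text{ has a walk of length }\ell\le k\text{ from }a\text{ to }c\}.$$
Along a walk $a,a_1,a_2,\dots$, consecutive vectors in the sequence $v_a,-v_{a_1},v_{a_2},\dots$ have squared distance at most $\frac1{32K}$. By the triangle inequality, every $u\in\Gamma_K(a)$ has $\|u-v_a\|^2\le1/32$. In particular, $|\Gamma_K(a)|\le m$.

Draw a standard Gaussian vector $g$, and put
$$M_{a,k}(g)=\max_{u\in\Gamma_k(a)}\langle g,u\rangle,\qquad\psi_a=\frac1K\sum_{k=0}^{K-1}\big(M_{a,k}(g)-M_{a,k+1}(-g)\big).$$
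Output the set $\{a:\psi_a>0\}$.

*The set is independent.* If $ac$ is an edge, then $-\Gamma_k(c)\subseteq\Gamma_{k+1}(a)$. Hence $M_{c,k}(g)\le M_{a,k+1}(-g)$, and the same holds with $a$ and $c$ exchanged. Summing over $k$ gives $\psi_a+\psi_c\le0$.

*Each vertex is chosen often enough.* Fix $a$, and let $D_k(g)=\max_{u\in\Gamma_k(a)}\langle g,u-v_a\rangle$. Then
$$\psi_a=2\langle g,v_a\rangle+F(g),\qquad\text{where }F(g)=\frac1K\sum_{k=0}^{K-1}\big(D_k(g)-D_{k+1}(-g)\big).$$
Each $D_k$ is $1/\sqrt{32}$-Lipschitz, so $F$ is $1/\sqrt8$-Lipschitz. Since $g$ and $-g$ have the same law, the expectation of $F$ telescopes. Using $D_0=0$ and Fact A.1,
$$\mathbb E F(g)=-\frac{\mathbb E D_K(g)}K\ge-\frac{\sqrt{\ln m}}{4K}.$$

Let $\tau=\max\{1,\sqrt{\ln m}/(4K)\}$. Fact A.2 gives $\Pr[F(g)\le-2\tau]\le e^{-4\tau^2}$. On the other hand, integrating the normal density over $[\tau,\tau+1]\subseteq[\tau,2\tau]$ gives
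$$\Pr[\langle g,v_a\rangle>\tau]\ge\frac{e^{-2\tau^2}}{\sqrt{2\pi}}\ge2e^{-4\tau^2}.$$
Subtracting, we obtain $\Pr[\psi_a>0]\ge e^{-4\tau^2}\ge e^{-4}m^{-1/(4K^2)}$. ∎

*Proof of Lemma 4.4.* Let $\kappa=\frac1{128K}$. For an edge $ij$, the constraint $d(-i,j)=0$ says that
$$\|v_i+v_j\|^2=2(\mu_i+\mu_j).$$
Thus $\mu_i+\mu_j\ge0$, so $N$ is independent. If $i,j\notin Z$, the right side is at most $4\kappa=\frac1{32K}$.

Let $\bar\mu_i$ be the point of $[-\kappa,\kappa]$ closest to $\mu_i$, and let $\nu_i=\mu_i-\bar\mu_i$. The map $\mu_i\mapsto\nu_i$ is odd and nondecreasing, so $\nu_i+\nu_j\ge0$ on every edge. Hence $(1+\nu)/2$ is feasible for the LP of the kernel, and Fact 2.1 gives $\sum_ip_i\nu_i\ge0$. Therefore
$$\kappa\,p(Z)-\kappa\,p(N)\le\sum_ip_i\bar\mu_i\le\sum_ip_i\mu_i\le\frac\kappa{64}.\qquad∎$$

## C Proofs from Section 5

*Proof of Lemma 5.3.* We treat the coordinates independently. Consider one coordinate, with true value $x$ and predicted bit $b$. The desired law on $\zeta\in\{\pm1\}^T$ is $P_x(\zeta)=\prod_t(\frac12+x\varepsilon_t\zeta_t)$. Define
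$$\bar P=\frac{P_1+P_{-1}}2,\qquad r(\zeta)=\frac{P_1(\zeta)-P_{-1}(\zeta)}{P_1(\zeta)+P_{-1}(\zeta)}=\tanh\Big(\sum_t\zeta_t\operatorname{artanh}(2\varepsilon_t)\Big).$$
Since $\tanh$ is subadditive on $[0,\infty)$, we have $|r(\zeta)|\le\sum_t2\varepsilon_t\le2\varepsilon$.

Draw $\zeta$ from $\bar P$. Output $\zeta$ with probability $\frac12\big(1+\frac{b\,r(\zeta)}{2\varepsilon}\big)$, and output $-\zeta$ otherwise. The function $\bar P$ is even and $r$ is odd. So, given $b$, the output equals $\zeta$ with probability $\bar P(\zeta)\big(1+\frac{b\,r(\zeta)}{2\varepsilon}\big)$. As $\mathbb E[b]=2\varepsilon x$, the unconditional probability is $\bar P(\zeta)(1+x\,r(\zeta))=P_x(\zeta)$. ∎

*Proof of Lemma 5.4.* Apply Lemma 4.2 to the vector solutions with $\sum_{a\to c}\omega_{ac}d(a,c)\le B$. These include $X(x^*)$.

In case (i), let $z$ maximize $\sum_ip_i\hat x_iz_i$ subject to $z\in[-1,1]^n$ and $f(z)\le B$. This is a linear program, and $x^*$ is feasible. Therefore
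$$\mathbb E\Big[\sum_ip_i|z_i|\Big]\ge\mathbb E\Big[\sum_ip_i\hat x_ix_i^*\Big]\ge\frac12.$$

In case (ii), let $m=8/\varepsilon^2$ and $K=\lceil\sqrt{\ln m}\rceil$. For each $i\in U$, choose one literal $a\in\{i,-i\}$ with $\mu_a\ge0$. Join two chosen literals $a,c$ when $\|v_a+v_c\|^2\le\frac1{32K}$. Lemma 4.3 gives an independent set $J$ that contains each chosen literal with probability at least $e^{-5}$.

Put $\eta=\frac1{256K}$. For all $a,c\in J$, including $a=c$,
$$d(a,-c)=\tfrac18\|v_a+v_c\|^2+\tfrac14(\mu_a+\mu_c)\ge\eta.$$
For every literal $c$, define
$$h(c)=\Big(1-\frac1\eta\min_{a\in J}d(a,c)\Big)_+,\qquad z_c=h(c)-h(-c),$$
with $h=0$ if $J$ is empty. Then $z_c\in[-1,1]$ and $z_{-c}=-z_c$. For $c\in J$, we have $h(c)=1$ and $h(-c)=0$. Hence $\mathbb E[\sum_ip_i|z_i|]\ge e^{-5}p(U)\ge\gamma$.

For any literals $a,c$, the triangle inequality gives $h(a)-h(c)\le d(a,c)/\eta$. Consequently,
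$$z_a-z_c\le\frac{d(a,c)+d(-c,-a)}\eta=\frac{2d(a,c)}\eta.$$
Summing over the clauses gives $f(z)\le B/\eta=256KB$, and $K=O(\sqrt{\ln(1/\varepsilon)})$. ∎

*Proof of Lemma 5.5.* Let $\bar z_a=\operatorname{sign}(z_a)$ if $|z_a|>\theta$, and $\bar z_a=0$ otherwise. If $x^{(t-1)}$ violates $a\to c$, then $\bar z_a\ge0\ge\bar z_c$. There are two possibilities.

First, we may have $\bar z_a>\bar z_c$. Then $\theta$ or $-\theta$ lies in $[z_c,z_a]$, which happens with probability at most $(z_a-z_c)_+$. These events contribute at most $2f(z)$ in total.

Second, we may have $\bar z_a=\bar z_c=0$. Then $x^{(t)}$ already violates the clause. For such a clause, this event has probability at most $1-(|z_a|+|z_c|)/2$. By the definition of $p$, these events contribute at most $(1-\sum_ip_i|z_i|)f(x^{(t)})$. ∎

## D Proofs from Section 6

*Proof of Lemma 6.2.* Let $P_+$ and $P_-$ be the laws of a bit that equals $+1$ with probability $\frac12+\varepsilon$ and $\frac12-\varepsilon$, respectively. Let $Q$ be the point mass at $+1$. With $q=4\varepsilon/(1+2\varepsilon)$, we have
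$$(1-q)P_-=P_+-qQ.$$

Consider a vertex of degree $k$. For $J\subseteq[k]$, let $Q_J$ be the product law that uses $Q$ on $J$ and $P_+$ elsewhere. Expand the $k$-th tensor power of the identity above, and move the negative terms to the other side:
$$\sum_{|J|\text{ even}}q^{|J|}Q_J=(1-q)^kP_-^{\otimes k}+\sum_{|J|\text{ odd}}q^{|J|}Q_J.\tag{3}$$
Independently for each vertex, sample its $k$ bits from the normalized left side of (3). This requires no knowledge of any cover.

Each $Q_J$ is a valid uncalibrated law for a vertex inside the reference cover, and $P_-^{\otimes k}$ is valid for a vertex outside it. Given $\mathcal C_0$, we interpret the samples as follows.

- For a vertex in $\mathcal C_0$, regard the sample as coming from the mixture on the left of (3), and keep the vertex in $\mathcal C$.
- For any other vertex, regard it as coming from the mixture on the right. Put the vertex in $\mathcal C$ exactly when an odd term is selected.

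Conditioned on the selected terms, the set $\mathcal C\supseteq\mathcal C_0$ is a fixed cover. All bits are then independent, and each is correct for $\mathcal C$ with probability at least $\frac12+\varepsilon$.

Each side of (3) has total mass at most $(1+q)^k$. So a vertex outside $\mathcal C_0$ joins $\mathcal C$ with probability at most
$$1-\Big(\frac{1-q}{1+q}\Big)^k\le2qk\le8\varepsilon\Delta.\qquad∎$$
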